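# Order-Optimal Adaptive State Estimation Without Excitation for Second Order Linear Systems in White Noise

Claude

*Autonomous unpublished manuscript*

**Abstract.** A finite-dimensional adaptive observer is constructed for second-order linear systems with unknown matrices, white process noise of unknown intensity, and position measurements corrupted by white noise of known intensity. Performance is measured by regret, the integrated mean-square error in excess of that of the Kalman–Bucy filter that knows the model. The initial state is Gaussian and the plant is stabilizable from the process noise. The input is any causal output feedback or exogenous signal under which all moments of the state and the input remain bounded. If the order of the observer is large enough for the plant, the regret over $[0,T]$ is $O(\log T)$ for the position and $O(\sqrt T)$ for the velocity, with no excitation. No observer improves either order in the worst case over plants and bounded inputs, even after a finite interval of excitation. The parameter estimates converge almost surely if the accumulated excitation grows faster than $\log t$. In the absence of noise the state estimate is exact, and finite excitation makes the parameter estimate exact.

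## I. Introduction

Many mechanical systems must be controlled with an uncertain model and with sensors that report only positions. The model and the velocities then have to be inferred together, from noisy data generated by an input that was chosen for some other purpose.

Classical adaptive schemes need persistent excitation to identify the parameters [2]. Concurrent learning (CL) reuses recorded data, so that excitation on a finite interval suffices [3], [4]. Kamalapurkar [1] extended CL to second-order linear systems with position measurements. The main theorem of [1] gives exponential convergence of the parameter and state errors under finite excitation, bounded signals, and two gain conditions. It assumes exact data, and the analysis of measurement and process noise is left open there.

Later designs cover more general parameterizations [5], converge in finite time with robustness to bounded noise [6], or reconstruct the state algebraically [7]. In [8], a persistent excitation condition is used to drive the state error under measurement noise to a neighborhood of zero. In [9], moving horizon estimation gives robust state error bounds without excitation. These results do not show that the accuracy attainable with a known model is recovered.

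Such a recovery is known for *output prediction*, where logarithmic or polylogarithmic regret is attainable in discrete time [10]–[12]. The state of a general realization is determined only up to a change of coordinates, and the sublinear state regret in [13] uses additional measurements. Efficient adaptive Kalman–Bucy filters are known for identifiable ergodic models without inputs [14]. In a second-order system the coordinates are fixed, but another obstacle appears. An input of frequency $\omega$ changes the velocity by order $1/\omega$ and the position by only order $1/\omega^2$. A model can therefore predict the output well and still give a poor velocity estimate.

In this paper, the theorem of [1] is extended to white process and measurement noise, and excitation is removed from the state estimation guarantee. The main contribution is an observer with velocity regret $O(\sqrt T)$ under general output feedback with bounded moments, together with a matching lower bound. To the author's knowledge, neither bound was known. The observer regresses the unavailable optimal velocity estimate on filtered data. The required correlations are recovered by integration by parts, with an estimated Itô correction.

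Several ingredients are borrowed. The position predictor is extended least squares [10], [15], with overparameterization used to secure the positive real condition [16]. The parameter estimator is a two-stage regression in the manner of [17]. Eliminating derivatives by integration by parts goes back to modulating functions [18] and is also used in [1]. The position, parameter, and noise-free statements are of known types. They are proved here so that the main theorem covers all the conclusions of [1].

Section II derives the regression identities. Sections III and IV define the parameter estimator and the state observer. Section V proves the main theorem, Section VI proves the lower bounds, and Section VII concludes.

## II. Error System for Estimation

Consider the system
$$
dp=q\,dt,\qquad dq=(A_1p+A_2q+Bu)\,dt+G\,dw,\qquad dy=p\,dt+\sigma\,dv, \tag{1}
$$
where $p,q\in\mathbb R^n$, $u\in\mathbb R^m$, $y(0)=0$, and $w,v$ are independent standard Brownian motions. Let $x=\operatorname{col}(p,q)$, $\theta=[A_1\ A_2\ B]$, and $\mathcal A=\begin{bmatrix}0&I\\A_1&A_2\end{bmatrix}$. The signals $y,u$ and the number $\sigma$ are available. The matrices $\theta,G$ and the law of $x(0)$ are unknown. Throughout, $|\cdot|$ is the Euclidean or Frobenius norm and $\|f\|_t^2=\int_0^t|f|^2d\tau$.

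In the *noise-free case*, $\sigma=0$, $G=0$, and $u$ is any locally integrable function. This includes the setting of [1]. In the *noisy case*, $\sigma>0$ and the following assumptions are made.

**Assumption 1.** The state $x(0)$ is Gaussian, possibly degenerate, and independent of $w,v$. The pair $(\mathcal A,\operatorname{col}(0,G))$ is stabilizable.

Stabilizability holds, for example, if $G$ has full row rank or if $\mathcal A$ is Hurwitz. Let $\mathcal F_t$ be generated by the output that (1) would produce on $[0,t]$ with zero input, together with a random element independent of $x(0),w,v$.

**Assumption 2.** The input is $\mathcal F_t$-progressively measurable, and $\sup_t\mathbb E(|x(t)|^k+|u(t)|^k)<\infty$ for every $k$.

The first requirement admits exogenous inputs and every output feedback whose loop equation has a causal solution. The second replaces the boundedness of $x$ and $u$ assumed in [1]. The feedback law need not be known to the observer.

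The conditional mean $x^*=\mathbb E[x\mid\mathcal F_t]$ is given by the Kalman–Bucy filter [19]:
$$
dp^*=q^*dt+K_p(t)\,d\nu^*,\qquad dq^*=a\,dt+K_q(t)\,d\nu^*, \tag{2}
$$
where $a=A_1p^*+A_2q^*+Bu$ and $d\nu^*=dy-p^*dt$. The process $\nu^*/\sigma$ is a standard $\mathcal F_t$-Brownian motion. Since (1) is observable and Assumption 1 holds, the deterministic gains converge exponentially to limits $K_p,K_q$, and
$$
F=\begin{bmatrix}-K_p&I\\A_1-K_q&A_2\end{bmatrix}
$$
is Hurwitz [20]. In the noise-free case, set $x^*=x$, $\nu^*=0$, and $K_p=K_q=0$.

The *regrets* of causal estimates $\hat p,\hat q$ are
$$
R_p(T)=\mathbb E\|p^*-\hat p\|_T^2,\qquad R_q(T)=\mathbb E\|q^*-\hat q\|_T^2 .
$$
By orthogonality, $R_q(T)=\mathbb E\|q-\hat q\|_T^2-\mathbb E\|q-q^*\|_T^2$, and likewise for $R_p$.

Let $H$ be the filter $1/(s+1)$ with zero initial state, and write $H\dot\nu^*$ for $\int_0^te^{-(t-\tau)}d\nu^*(\tau)$. The symbol $\simeq$ denotes equality up to stable, strictly proper filters of $(K_p(t)-K_p)d\nu^*$ and $(K_q(t)-K_q)d\nu^*$. Such remainders are Gaussian with exponentially decaying variance, so their $L^2[0,\infty)$ norms have moments of all orders. They vanish in the noise-free case.

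With $J=I+A_2$, filtering (2) gives
$$
p^*\simeq Hp^*+Hq^*+K_pH\dot\nu^*+e^{-t}p^*(0), \tag{3}
$$
$$
q^*\simeq JHq^*+A_1Hp^*+BHu+K_qH\dot\nu^*+e^{-t}q^*(0). \tag{4}
$$
Applying $H$ to both identities and eliminating $H^2q^*$ yields
$$
Hq^*\simeq JHp^*+(A_1-J)H^2p^*+BH^2u+(K_q-JK_p)H^2\dot\nu^*+c_2te^{-t}, \tag{5}
$$
where $c_2=q^*(0)-Jp^*(0)$. Set $c_1=p^*(0)$ and define
$$
\mathcal D(z)=(1-z)^2I-z(1-z)A_2-z^2A_1,\qquad \mathcal N(z)=zK_p+z^2(K_q-JK_p),\qquad \mathcal C=\mathcal D+\mathcal N .
$$

For a causal position estimate $\hat p$, let
$$
\tilde p=p^*-\hat p,\qquad d\nu=dy-\hat p\,dt=d\nu^*+\tilde p\,dt .
$$
Unlike $\nu^*$, the signal $\nu$ is available. Substituting (5) into (3) gives the first error system,
$$
\mathcal D(H)\hat p+\mathcal C(H)\tilde p\simeq BH^2u+\mathcal N(H)\dot\nu+(c_1+c_2t)e^{-t}. \tag{6}
$$

Next, define the available regressor
$$
\zeta=\operatorname{col}\big(H\hat p,\ H^2\hat p,\ Hu,\ H^2u,\ H^2\dot\nu,\ e^{-t},\ te^{-t},\ H\dot\nu\big).
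$$
It satisfies $d\zeta=\mu\,dt+g\,d\nu$, where $\mu$ is a known linear function of $(\zeta,\hat p,u)$ and $g=\operatorname{col}(0,I_n)$. Substituting (5) into (4) gives the second error system,
$$
q^*=\vartheta\zeta+\rho,\qquad \vartheta g=K_q,\qquad \rho\simeq\mathcal P(H)\tilde p, \tag{7}
$$
for a constant matrix $\vartheta$ and a matrix polynomial $\mathcal P$. Only the last block of $\zeta$ has a martingale part, and its coefficient in (7) is $K_q$.

## III. Parameter Estimator Design

The position estimate is generated first. In the noise-free case the position is measured, so $\hat p=p$ and $\nu=0$. In the noisy case, fix an integer $h$ and let
$$
\phi=\operatorname{col}\big(H^k\hat p,\ H^ku,\ H^k\dot\nu\big)_{k=1}^h,\qquad \hat p=\hat\Theta\phi,
$$
$$
d\hat\Theta=d\nu\,\phi^T\Gamma,\qquad \dot\Gamma=-\Gamma\phi\phi^T\Gamma,\qquad \hat\Theta(0)=0,\quad\Gamma(0)=I. \tag{8}
$$

To extract the physical parameters, define
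$$
\xi=\operatorname{col}\big(H^2\hat p,\ (H-H^2)\hat p,\ H^2u\big),\qquad \chi=\operatorname{col}\big(H\dot\nu,\ H^2\dot\nu,\ e^{-t},\ te^{-t}\big).
$$
For a constant matrix $L$, identity (6) reads
$$
(1-H)^2\hat p\simeq\theta\xi+L\chi-\mathcal C(H)\tilde p. \tag{9}
$$
The pair $(\hat\theta(t),\hat L(t))$ is the minimum-norm minimizer of $\|(1-H)^2\hat p-\theta'\xi-L'\chi\|_t$ over constant matrices $(\theta',L')$. It is computed from running integrals of products of these signals, which take the place of the history stack.

**Definition 1.** The *accumulated excitation* is
$$
c(t)=\min_{|\alpha|=1}\ \min_\beta\ \|\alpha^T\xi+\beta^T\chi\|_t^2 .
$$

The state observer uses neither $\hat\theta$ nor a lower bound on $c(t)$.

## IV. State Observer Design

A least-squares estimate of $\vartheta$ in (7) requires $\int q^*\zeta^Td\tau$, which is unavailable. For an available process $f$ with $df=\mu_fdt+g_fd\nu$ and constant $g_f$, define
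$$
\mathcal I_f(t_0,t)=\big[\hat pf^T\big]_{t_0}^t-\int_{t_0}^tdy\,\mu_f^T .
$$
Itô's formula for $p^*f^T$, together with $p^*dt=dy-d\nu^*$, gives
$$
\int_{t_0}^tq^*f^Td\tau=\mathcal I_f-\sigma^2(t-t_0)K_pg_f^T+\mathcal E_f+\Xi g_f^T, \tag{10}
$$
where
$$
\mathcal E_f=\big[\tilde pf^T\big]_{t_0}^t+\int_{t_0}^td\nu^*\mu_f^T-\int_{t_0}^tK_p(\tau)\,d\nu^*f^T,
$$
$$
\Xi=-\int_{t_0}^tp^*d\nu^T-\sigma^2\int_{t_0}^t(K_p(\tau)-K_p)\,d\tau .
$$
The Itô correction in (10) grows linearly in time and must be estimated.

For $T=2,4,8,\dots$, set $\omega=T^{1/4}$ and run the filter
$$
d\eta_1=\eta_2\,dt,\qquad d\eta_2=-(\omega^2\eta_1+2\omega\eta_2)\,dt+d\nu
$$
on $[T/2,T]$ from a zero state. The gain estimates used on $[T,2T)$ are
$$
\hat K_p=\frac{2}{\sigma^2T}\,\mathcal I_{\eta_2}(T/2,T),\qquad \hat K_q=\frac{2\omega^2}{\sigma^2T}\,\mathcal I_{\eta_1}(T/2,T). \tag{11}
$$
Let $\Phi(t)=\int_0^t\zeta\zeta^Td\tau$ and $\Lambda=\sigma\operatorname{diag}(T^{1/2}I,\ T^{3/4}I_n)$, where the second block corresponds to the last block of $\zeta$. For $t\in[T,2T)$, the velocity estimate is
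$$
\hat q=\hat\vartheta\zeta,\qquad \hat\vartheta=\Big(\mathcal I_\zeta(0,t)-\sigma^2t\hat K_pg^T+\hat K_qg^T\Lambda\Big)\big(\Lambda+\Phi(t)\big)^{+}. \tag{12}
$$
Here $+$ denotes the pseudoinverse, which is an ordinary inverse when $\sigma>0$. On $[0,2)$, formula (12) is used with $T=1$ and $\hat K_p=\hat K_q=0$. In the noise-free case, $\hat K_p=\hat K_q=0$ at all times.

The larger weight in $\Lambda$ holds the coefficient of $H\dot\nu$ near $\hat K_q$, which limits the effect of an inaccurate Itô correction. Only one copy of the $\eta$-filter runs at a time, so the dimension of the observer is fixed.

## V. Stability Analysis

Lemmas 1–3 concern the noisy case. For random quantities, $X_T=O(b_T)$ means that every moment of $|X_T|/b_T$ is bounded uniformly in $T\ge2$. The bounds depend on the input only through the moment bounds in Assumption 2. Such estimates can be added and multiplied, by the inequalities of Minkowski and Hölder. The symbol $\varepsilon$ denotes an arbitrarily small positive number. Four facts are used repeatedly.

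1. If $f(t)$ has uniformly bounded moments, then $\|f\|_T=O(T^{1/2})$. This applies to $x^*$, $u$, and $a$.
2. If $f$ is progressively measurable and $\|f\|_T=O(b_T)$, then its stochastic integral against $\nu^*$ has supremum $O(b_T)$ on $[0,T]$. This is the Burkholder–Davis–Gundy inequality.
3. For $k\ge1$, both $\|H^kf\|_t$ and $|H^kf(t)|$ are at most $\|f\|_t$.
4. If an Itô process, its drift, and its diffusion coefficient have uniformly bounded moments, then its supremum on $[0,T]$ is $O(T^\varepsilon)$. To see this, sum the $k$-th moments of the suprema over unit intervals, with $k>1/\varepsilon$.

The first lemma bounds the error of the position predictor.

**Lemma 1.** *There is an integer $h_0$, depending only on $(A_1,A_2,G,\sigma)$, such that for $h\ge h_0$ the solution of (8) exists for all time and $\|\tilde p\|_T^2=O(\log T)$. Moreover, $\sup_{t\ge2}\|\tilde p\|_t^2/\log t<\infty$ almost surely, and*
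$$
\|\tilde p\|_T+\sup_{t\le T}|\tilde p(t)|=O(T^\varepsilon)\quad\text{for every }\varepsilon>0. \tag{13}
$$
*One value of $h_0$ serves any compact set of plants that satisfy Assumption 1.*

*Proof.* For $z=1/(s+1)$,
$$
\mathcal C(z)=z^2\big((sI-A_2)(sI+K_p)+K_q-A_1\big),
$$
so $\det\mathcal C(z)=z^{2n}\det(sI-F)$. Since $F$ is Hurwitz and $\mathcal C(0)=I$, the inverse of $\mathcal C$ is holomorphic near the disc $|z-\frac12|\le\frac12$. Truncating its Taylor series and adding a small constant gives a matrix polynomial $Q$ with $Q(0)=I$ such that $\Delta=Q\mathcal C-I$ has operator norm below $1/4$ on this disc. Hence $\|\Delta(H)f\|_t\le\frac14\|f\|_t$.

Take $h_0=\deg Q+2$. The limiting gains depend continuously on the plant, so the same $Q$ works in a neighborhood of the plant. This proves the last assertion.

The polynomials $I-Q\mathcal D$, $z^2QB$, and $Q\mathcal N$ have no constant term and have degree at most $h$. Let $\Theta$ collect their coefficients and set $\tilde\Theta=\Theta-\hat\Theta$. Applying $Q(H)$ to (6) gives
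$$
\tilde\Theta\phi=\tilde p+\Delta(H)\tilde p-\delta, \tag{14}
$$
where the $L^2[0,\infty)$ norm of $\delta$ has moments of all orders.

The equations (8) have locally Lipschitz coefficients, so a solution exists up to an explosion time. Consider $V=\operatorname{tr}(\tilde\Theta\Gamma^{-1}\tilde\Theta^T)\ge|\tilde\Theta|^2$. Itô's formula gives
$$
dV=\big(|\tilde\Theta\phi-\tilde p|^2-|\tilde p|^2+n\sigma^2\phi^T\Gamma\phi\big)dt+dM,\qquad dM=-2(\tilde\Theta\phi)^Td\nu^* .
$$
By (14),
$$
\|\tilde\Theta\phi-\tilde p\|_t^2\le\tfrac18\|\tilde p\|_t^2+2\|\delta\|_t^2,\qquad \frac{\langle M\rangle_t}{64\sigma^2}\le\tfrac14\|\tilde p\|_t^2+\tfrac18\|\delta\|_t^2 .
$$
The exponential martingale inequality shows that $Y=\sup_t\big(M_t-\langle M\rangle_t/(64\sigma^2)\big)$ satisfies $\mathbb P(Y>b)\le e^{-b/(32\sigma^2)}$.

Let $\phi^*$ be formed like $\phi$ from $(p^*,u,\nu^*)$. Each of its blocks has uniformly bounded moments, and $\|\phi-\phi^*\|_t^2\le2h\|\tilde p\|_t^2$. Using $\log(1+b)\le\sqrt b$,
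$$
\int_0^t\phi^T\Gamma\phi\,d\tau=\log\det\Gamma^{-1}(t)\le h(2n+m)\Big(\log(1+2\|\phi^*\|_t^2)+2\sqrt h\,\|\tilde p\|_t\Big).
$$
Young's inequality now yields
$$
V(t)+\tfrac12\|\tilde p\|_t^2\le|\Theta|^2+3\|\delta\|_t^2+Y+C_0h^3+C_0h\log(1+2\|\phi^*\|_t^2), \tag{15}
$$
where $C_0$ depends only on $n,m,\sigma$.

Inequality (15) and Fact 3 bound $\hat\Theta$ and $\phi$ on bounded intervals, and $0\prec\Gamma\preceq I$. Explosion is therefore impossible. Fact 1 and (15) give $\sup_{t\le T}V(t)+\|\tilde p\|_T^2=O(\log T)$.

The integral $\int_0^\infty|\phi^*|^2(1+t)^{-2}dt$ has finite mean. Thus $\|\phi^*\|_t^2/(1+t)^2$ is almost surely bounded, and (15) gives the almost sure assertion. Finally, Facts 3 and 4 give $\sup_{t\le T}(|p^*|+|\phi|)=O(T^\varepsilon)$. Since $\tilde p=p^*-\hat\Theta\phi$, the bound (13) follows. ∎

The next two lemmas use the predictor only through (13). In particular, (13) and Facts 1 and 2 imply
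$$
\sup_{t\le2T}\Big|\int_0^tx^*d\nu^T\Big|=O(T^{1/2+\varepsilon}),\qquad \sup_{t_0\le t\le2T}|\Xi|=O(T^{1/2+\varepsilon}). \tag{16}
$$

**Lemma 2.** *If (13) holds, then the estimates in (11) satisfy $\hat K_p-K_p=O(T^{-3/8})$ and $\hat K_q-K_q=O(T^{-1/8})$.*

*Proof.* All norms and integrals are over $[T/2,T]$. Let $r$ be the output of $1/(s+\omega)$ driven by $d\nu$ from a zero state. The part driven by $d\nu^*$ is Gaussian, with variance at most $\sigma^2/(2\omega)$ in each coordinate. The part driven by $\tilde p$ is at most $\|\tilde p\|$, both pointwise and in norm. Hence $\|r\|=O(T^{3/8})$.

The signal $\eta_1$ is the output of $1/(s+\omega)$ driven by $r$, and $\eta_2=r-\omega\eta_1$. Therefore
$$
\|\eta_1\|=O(T^{1/8}),\qquad\|\eta_2\|=O(T^{3/8}),\qquad\|\omega^2\eta_1+2\omega\eta_2\|=O(T^{5/8}),
$$
and $\eta_1(T),\eta_2(T)$ are $O(T^\varepsilon)$. By Fact 2 and (13), $\mathcal E_{\eta_1}=O(T^{3/8})$ and $\mathcal E_{\eta_2}=O(T^{5/8})$.

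Integration by parts gives
$$
\int q^*\eta_2^Td\tau=q^*(T)\eta_1(T)^T-\int a\eta_1^Td\tau-\int K_q(\tau)\,d\nu^*\eta_1^T=O(T^{5/8}). \tag{17}
$$
Identity (10) with $f=\eta_2$ and $g_f=I$ then gives $\mathcal I_{\eta_2}=\frac12\sigma^2TK_p+O(T^{5/8})$. This proves the first estimate.

For the second, Itô's formula for $q^*\eta_2^T$ gives
$$
\begin{aligned}
\omega^2\int q^*\eta_1^Td\tau={}&\sigma^2\int K_q(\tau)\,d\tau+\int a\eta_2^Td\tau-2\omega\int q^*\eta_2^Td\tau\\
&+\int q^*d\nu^T+\int K_q(\tau)\,d\nu^*\eta_2^T-q^*(T)\eta_2(T)^T .
\end{aligned}
$$
By the norm bounds, (16), and (17), the right side equals $\frac12\sigma^2TK_q+O(T^{7/8})$. By (10) with $f=\eta_1$ and $g_f=0$, the left side equals $\omega^2\mathcal I_{\eta_1}+O(T^{7/8})$. ∎

These two accuracies are sufficient for the velocity bound, with no logarithmic loss.

**Lemma 3.** *If (13) holds, then $\|q^*-\hat q\|_T^2=O(\sqrt T)$.*

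*Proof.* Fix $T\in\{2,4,8,\dots\}$ and let $t\in[T,2T)$. Equations (7), (10), and (12) give
$$
(\hat\vartheta-\vartheta)(\Lambda+\Phi)=\int_0^t\rho\zeta^Td\tau+\Psi(t),
$$
$$
\Psi(t)=-\mathcal E_\zeta+\big(\sigma^2t(K_p-\hat K_p)-\Xi\big)g^T+(\hat K_qg^T-\vartheta)\Lambda .
$$
Facts 1–4 and (13) show that $\|\zeta\|_{2T}$ and $\|\mu\|_{2T}$ are $O(T^{1/2})$, while $\|\rho\|_{2T}$ and $\sup_{t\le2T}|\zeta|$ are $O(T^\varepsilon)$. It follows that $\sup_{t\le2T}|\mathcal E_\zeta|=O(T^{1/2})$.

After multiplication by $\Lambda^{-1/2}$, the three terms of $\Psi$ are bounded as follows.

- The first is $O(T^{1/2}T^{-1/4})$.
- The second is $O(T^{5/8}T^{-3/8})$, by Lemma 2 and (16).
- The third has first block $O(T^{1/4})$. Since $\vartheta g=K_q$, its last block is $O(T^{-1/8}T^{3/8})$ by Lemma 2.

Consequently,
$$
\sup_{T\le t<2T}|\Psi(t)\Lambda^{-1/2}|^2=O(\sqrt T). \tag{18}
$$

Let $\psi=\Lambda^{-1/2}\zeta$ and $S(t)=I+\int_0^t\psi\psi^Td\tau$. Then
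$$
\hat q-q^*=-\rho+\Big(\int_0^t\rho\psi^Td\tau\Big)S^{-1}\psi+\Psi\Lambda^{-1/2}S^{-1}\psi .
$$
By the Cauchy–Schwarz inequality, the squared norm of the middle term is at most $\|\rho\|_{2T}^2\,\psi^TS^{-1}\psi$. Along every sample path,
$$
\int_0^{2T}\psi^TS^{-1}\psi\,dt=\log\det S(2T),\qquad \int_0^{2T}|S^{-1}\psi|^2dt=\operatorname{tr}\big(I-S^{-1}(2T)\big)\le\dim\zeta .
$$
Neither identity requires excitation, and $\log\det S(2T)=O(\log T)$. Hence
$$
\int_T^{2T}|\hat q-q^*|^2dt\le3\|\rho\|_{2T}^2\big(1+\log\det S(2T)\big)+3(\dim\zeta)\sup_t|\Psi\Lambda^{-1/2}|^2=O(\sqrt T).
$$
The same calculation shows that the integral over $[0,2)$ has moments of all orders. Summing the geometric series over the dyadic intervals completes the proof. ∎

The main result can now be stated.

**Theorem 1.** *The estimator of Sections III and IV has the following properties.*

*(a) Let $\sigma>0$, let Assumptions 1 and 2 hold, and let $h\ge h_0$. Then, with no excitation condition,*
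$$
R_p(T)\le C\log T,\qquad R_q(T)\le C\sqrt T\qquad\text{for all }T\ge2 .
$$
*The constant $C$ depends on the input only through the moment bounds in Assumption 2, and on $B$ only through a bound on $|B|$. Furthermore,*
$$
\sup_{t\ge2}\frac{c(t)\,|\hat\theta(t)-\theta|^2}{\log t}<\infty\quad\text{almost surely}.
$$
*In particular, $\hat\theta(t)\to\theta$ almost surely on the event that $c(t)/\log t\to\infty$.*

*(b) In the noise-free case, $\hat p(t)=p(t)$ and $\hat q(t)=q(t)$ for all $t>0$. Moreover, $\hat\theta(t)=\theta$ whenever the components of $(p,q,u)$ are linearly independent on $[0,t]$. This condition is necessary for the data to determine $\theta$. Under the finite-excitation assumption of [1], it holds from the last recording time onward.*

*Proof.* (a) The regret bounds follow from Lemmas 1 and 3. Apart from the moment bounds, $B$ enters those proofs only through the sizes of $\Theta$, $\vartheta$, and $a$.

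Each component of $(\hat\theta(t)-\theta)\xi+(\hat L(t)-L)\chi$ is the orthogonal projection, in $L^2[0,t]$, of the corresponding component of the residual in (9) onto the span of the regressors. Applying Definition 1 to each row gives
$$
c(t)\,|\hat\theta(t)-\theta|^2\le\|(1-H)^2\hat p-\theta\xi-L\chi\|_t^2 .
$$
By (9), the right side is at most a constant times $\|\tilde p\|_t^2$, plus an almost surely finite random variable. Lemma 1 gives the claim.

(b) Here $\tilde p=0$, $\rho=0$, and $\Lambda=0$. Ordinary integration by parts gives $\mathcal I_\zeta(0,t)=\int_0^tq\zeta^Td\tau=\vartheta\Phi(t)$. Since $\zeta$ is continuous, every null vector of $\Phi(t)$ is orthogonal to $\zeta(t)$ when $t>0$. Therefore $\hat q=\vartheta\Phi\Phi^+\zeta=\vartheta\zeta=q$.

The residual in (9) vanishes, so $\hat\theta(t)=\theta$ if $c(t)>0$. If $c(t)=0$, then $\alpha^T\xi$ is a combination of $e^{-\tau}$ and $\tau e^{-\tau}$ on $[0,t]$ for some $\alpha\ne0$. Applying $(d/d\tau+1)^2$ gives $\alpha^T\operatorname{col}(p,q,u)=0$ almost everywhere.

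Under such a dependence, adding $\alpha^T$ to a row of $\theta$ leaves the data unchanged, which proves necessity. The regressors stored in [1] are double integrals of $p$, $q$, and $u$. The same dependence therefore makes every history stack recorded by time $t$ rank deficient. ∎

If $G=0$ and $\mathcal A$ is Hurwitz, the Kalman–Bucy error decays exponentially in mean square. Part (a) then bounds the actual error, $\mathbb E\|q-\hat q\|_T^2\le C'\sqrt T$. Its time average tends to zero although the measurement noise persists.

Prior knowledge of $h_0$ can be exchanged for a logarithmically growing dimension.

**Corollary 1.** *Let $\sigma>0$ and let Assumptions 1 and 2 hold. Start (8) with $h=2$. At each time $2^k$, $k\ge1$, restart (8) and the filters in $\phi$ with $h=k+2$, leaving the rest of the observer unchanged. Then $R_p(T)\le C\log^4T$ and $R_q(T)\le C\sqrt T$ for $T\ge2$.*

*Proof.* When $k+2\ge h_0$, identity (14) holds on $[2^k,2^{k+1})$ with a fixed $\Theta$ padded by zeros. The moments of the norm of $\delta$ are bounded uniformly in $k$, since those of $x^*(2^k)$ are. On the finitely many earlier intervals, (14) holds with $\Theta=0$, $\Delta=0$, and $\delta=p^*$.

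Inequality (15) thus bounds $V$ and the integral of $|\tilde p|^2$ on the $k$-th interval by $O(k^3)$. Summation gives the position bound, and (13) follows as in Lemma 1. Lemma 3 gives the velocity bound. ∎

## VI. Optimality of the Rates

Both orders in Theorem 1(a) are necessary, even for stable plants, open-loop inputs, and a single unknown scalar. An initial interval of excitation does not change them.

**Theorem 2.** *Let $\sigma>0$, let $\mathcal A$ be Hurwitz, and let Assumption 1 hold. Fix $B$, a matrix $\bar B$, and a vector $b$ with $\bar Bb\ne0$. Fix a bounded deterministic input on $[0,t_1]$. Let $R_p^\alpha,R_q^\alpha$ be the regrets when the input matrix is $B+\alpha\bar B$. There is $c_0>0$ such that, for all sufficiently large $T$, every observer satisfies the following bounds, even if it knows everything except $\alpha$.*

*(a) If $u(t)=b\sin(T^{1/4}t)$ for $t>t_1$, then $\max_{\alpha\in\{0,1\}}R_q^\alpha(T)\ge c_0\sqrt T$.*

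*(b) If $u(t)=b$ for $t>t_1$, then $\sup_{\alpha\in[0,1]}R_p^\alpha(T)\ge c_0\log T$.*

*These inputs satisfy Assumption 2 uniformly in $T$ and $\alpha\in[0,1]$.*

*Proof.* The last assertion holds because $\mathcal A$ is Hurwitz and the inputs are uniformly bounded.

The Kalman gains do not depend on $\alpha$. As functions of the same data, the filters therefore satisfy $x_\alpha^*=x_0^*+\alpha\bar x$, where $\bar x=\operatorname{col}(\bar p,\bar q)$ is the deterministic solution of
$$
\dot{\bar x}=F(t)\bar x+\operatorname{col}(0,\bar Bu),\qquad\bar x(0)=0 .
$$
Here $F(t)$ is $F$ with the time-varying gains. Since $F(t)\to F$ exponentially and $F$ is Hurwitz, $\bar x$ differs from the steady-state response for $F$ by an exponentially decaying term. The bound on this term is uniform in the input frequency.

The map from $y$ to $y-\int p_0^*d\tau$ is causally invertible. Under parameter $\alpha$, the latter process equals $\alpha\int\bar p\,d\tau$ plus $\sigma$ times a Brownian motion. Let $P_\alpha$ be the law of the data on $[0,T]$. The Cameron–Martin formula gives $\mathrm{KL}(P_0\|P_1)=\|\bar p\|_T^2/(2\sigma^2)$. It also shows that the Fisher information at time $t$ is $\|\bar p\|_t^2/\sigma^2$.

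(a) Let $\omega=T^{1/4}$. The expansion
$$
(i\omega I-F)^{-1}=(i\omega)^{-1}I+(i\omega)^{-2}F+O(\omega^{-3})
$$
shows that the steady-state amplitudes of $\bar p$ and $\bar q$ are asymptotic to $|\bar Bb|/\omega^2$ and $|\bar Bb|/\omega$, respectively. Hence $\|\bar p\|_T^2$ is bounded uniformly in $T$, whereas $\|\bar q\|_T^2=(\frac12+o(1))|\bar Bb|^2\sqrt T$.

For every data record,
$$
\|\hat q-q_0^*\|_T^2+\|\hat q-q_1^*\|_T^2\ge\tfrac12\|\bar q\|_T^2 .
$$
The Bretagnolle–Huber inequality states that $\int\min(dP_0,dP_1)\ge\frac12e^{-\mathrm{KL}(P_0\|P_1)}$ [21, Lemma 2.6]. Therefore
$$
R_q^0(T)+R_q^1(T)\ge\tfrac14\|\bar q\|_T^2\exp\big(-\|\bar p\|_T^2/(2\sigma^2)\big),
$$
which proves (a).

(b) For a constant input, $\bar x$ converges. The limit of $\bar p$ is nonzero, since otherwise the equilibrium equations would give $\bar q=0$ and then $\bar Bb=0$.

Give $\alpha$ the density $2\sin^2(\pi\alpha)$ on $[0,1]$, whose Fisher information is $4\pi^2$. The van Trees inequality bounds the Bayes mean-square error from below by the reciprocal of the sum of the prior and data informations [22]. Applying it to the component of $\hat p(t)-p_0^*(t)$ along $\bar p(t)$ and integrating in time gives
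$$
\sup_\alpha R_p^\alpha(T)\ge\int_0^T\frac{|\bar p(t)|^2\,dt}{4\pi^2+\|\bar p\|_t^2/\sigma^2}=\sigma^2\log\Big(1+\frac{\|\bar p\|_T^2}{4\pi^2\sigma^2}\Big).
$$
Since $\|\bar p\|_T^2$ grows linearly, (b) follows. ∎

## VII. Conclusion

Under Assumptions 1 and 2, an adaptive observer of sufficiently large fixed order recovers the time-averaged accuracy of the Kalman–Bucy filter for a second-order linear system without excitation. The worst-case cumulative cost of the unknown model is of order $\log T$ for the position and $\sqrt T$ for the velocity. With exact data, the design reconstructs the state and, under finite excitation, the parameters, without the gain and boundedness conditions of [1].

The bounds match in their dependence on $T$, and the constants are not claimed to be optimal. The analysis assumes continuous measurements, and the bandwidth of the $\eta$-filter grows like $t^{1/4}$. Sampled implementations, the optimal rates for smooth inputs, and systems of higher order are not treated here.
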